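\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Xor}{\mathit{Xor}}
\newcommand{\probe}{\mathsf{probe}}
\newcommand{\addr}{\mathsf{addr}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tg}{\mathsf{tag}}

\begin{document}

\title{Almost-Sure and Limit-Sure Boolean Reachability\\
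for Ordered Branching MDPs are EXPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Ordered Branching Markov Decision Processes (OBMDPs), in which the controller's choice at a node of the generated tree depends on the ancestors of that node. Etessami and Martinov showed that almost-sure and limit-sure reachability of all of $k$ given targets in an OBMDP $\cA$ can be decided in time $2^{O(k)}\cdot|\cA|^{O(1)}$, and are NP-hard. We show that their time bound does not extend to boolean reachability objectives, unless EXPTIME $=$ EXPSPACE.

Specifically, given a list of pairs of targets, it is EXPSPACE-hard to decide whether the controller can give probability $0$ (or probability arbitrarily close to $0$) to the event that exactly one target of each pair is reached. We give a matching exponential space algorithm for the almost-sure and limit-sure problems, for any boolean condition on the set of reached targets.

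We also show that deciding whether the controller can give probability $0$ to reaching all $k$ targets is NEXPTIME-complete. This problem can be solved in time $2^{O(2^k/\sqrt{k})}\cdot|\cA|^{O(1)}$, and under the Exponential Time Hypothesis the exponent is optimal up to a constant factor. In all the hardness results, $k$ is part of the input.
\end{abstract}

\section{Introduction}

An Ordered Branching Markov Decision Process (OBMDP) is a context-free grammar in which the rules of some non-terminals are chosen at random, and the rules of the others are chosen by a controller. All non-terminals of a generation are expanded at once, and the result is a random, possibly infinite, tree. At a node of this tree the controller knows the path from the root to that node, and nothing about the other branches. Some symbols are \emph{targets}, and the \emph{outcome} of the process is the set of targets that occur in the tree.

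Etessami and Martinov \cite{EM20} studied the event that all of $k$ given targets occur. For an OBMDP $\cA$, they gave algorithms running in time $4^k\cdot|\cA|^{O(1)}$ that decide whether the probability of this event can be made positive, equal to $1$, or arbitrarily close to $1$. They proved these problems NP-hard, and showed that one can decide in polynomial time whether the probability can be made smaller than $1$. They also formulated a general qualitative problem, in which the events are CNF formulas over the statements ``target $q$ occurs'', and their probabilities are compared with $0$ or $1$. Apart from some efficiently solvable cases, they left that problem open.

It is natural to expect the bound $2^{O(k)}\cdot|\cA|^{O(1)}$ to extend to such events. An outcome consists of only $k$ bits, and each of them changes at most once while the tree grows. For a finite-state MDP one simply adds these bits to the state. We show that for OBMDPs this expectation is wrong, under standard complexity assumptions. Our results are as follows, where $k$ is part of the input.

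\begin{itemize}
\item Given pairs of targets, it is EXPSPACE-hard to decide whether some strategy gives probability $0$ to the event that exactly one target of each pair occurs. The same holds for deciding whether the infimum of this probability is $0$ (Theorem~\ref{thm:lower}). The event is a 2-CNF, so the general qualitative problem of \cite[Section 2]{EM20} is EXPSPACE-hard already for a single query.

\item For any condition on the outcome, given by a boolean circuit, one can decide in exponential space whether it can be met almost-surely, and whether it can be met limit-surely (Theorem~\ref{thm:upper}). Both problems are therefore EXPSPACE-complete.

\item One qualitative question about reaching all targets is not treated in \cite{EM20}: whether the controller can make its probability $0$. This question is NEXPTIME-complete. It can be decided in time $2^{O(2^k/\sqrt k)}\cdot|\cA|^{O(1)}$, but not in time $2^{o(2^k/\sqrt k)}\cdot|\cA|^{O(1)}$ unless the Exponential Time Hypothesis (ETH) fails (Theorem~\ref{thm:avoid}).
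\end{itemize}

The idea of the EXPSPACE lower bound is to use as storage the \emph{family of outcomes that are still possible}, which has $2^k$ bits. A side branch of the tree can add a set to this family, by generating it with probability $1/2$. It can also delete a set, by surely generating some target outside it. To use this storage for an exponentially long game, we must force the side branches of round $t$ to operate on address $t$, although the grammar is too small to remember $t$ and the branches cannot communicate. We do so by a pigeonhole argument that plays additions off against deletions. The upper bound rests on the fact that, along any branch, each set can enter this family only once and leave it only once.

\medskip
\noindent\textbf{Related work.}
The closest work is \cite{EM20}. To our knowledge, its NP-hardness and coNP-hardness results are the only lower bounds that have been stated for qualitative multi-target problems on OBMDPs. PSPACE-hardness is inherited from almost-sure reachability of several target sets in finite-state MDPs, studied by Randour, Raskin and Sankur \cite{RRS17}; see Fijalkow and Horn \cite{FH10} for the corresponding games. For finite-state stochastic games with two players, Graf, Lin and Majumdar \cite{GLM26} showed that conjunctions of qualitative reachability and safety queries are PSPACE-complete, and that boolean combinations of them are NEXPTIME-hard. Our model has one player, and our lower bounds use one query.

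Single-target reachability for branching MDPs was solved by Etessami, Stewart and Yannakakis \cite{ESY18}. Our algorithm uses their ``queen and workers'' strategies. From \cite{EM20} it takes the ideas of splitting the objective between two children, and of collecting targets in an end-component before leaving it. Its recursion is on residuals of the objective, where theirs is on subsets of targets.

Przyby{\l}ko and Skrzypczak \cite{PS16} studied branching games whose objectives are given by tree automata, and proved threshold problems undecidable. Such objectives can inspect the shape of the tree, which ours cannot. Ancestor histories are a simple case of causal memory in distributed control. Non-elementary lower bounds are known there \cite{GGMW13}, for processes that synchronize and exchange their histories. Finally, our NEXPTIME-hardness proof uses the familiar method of checking non-communicating players against each other \cite{PR79,BFL91}.

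\medskip
\noindent\textbf{Organization of the paper.}
Section 2 fixes definitions and recalls the problems we reduce from. Section 3 proves the EXPSPACE lower bound, and Section 4 the matching upper bound. Section 5 treats the problem of giving probability $0$ to reaching all targets.

\section{Background}

We use the simple normal form of \cite{EM20}, with the targets placed at leaves.

\begin{definition}
An \textbf{OBMDP} $\cA$ has a finite set $V$ of symbols and a set $K\subseteq V$ of $k\ge1$ \textbf{targets}. The targets and the blank symbol $\varnothing$ are \textbf{leaves}, and have no rules. Every other symbol $T$ has one of three forms.
\begin{itemize}
\item \textsf{L}-form: $T$ has rules $T\xrightarrow{p}T'$, with positive rational probabilities $p$ summing to $1$.
\item \textsf{M}-form: $T$ has a non-empty set of rules $T\xrightarrow{a}T'$, one for each action $a$ of the controller.
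\item \textsf{Q}-form: $T$ has a single rule $T\to T'\,T''$.
\end{itemize}
The symbols on the right of these rules are the \textbf{children} of $T$. The \textbf{dependency graph} $G$ has an edge from each symbol to each of its children.
\end{definition}

We write $|\cA|$ for the encoding length of $\cA$. Placing targets at leaves loses no generality: a target $T$ with rules of its own can be given the single rule $T\to R\,T'$, where the leaf $R$ is the new target and $T'$ takes over the old rules. In constructions we use longer right-hand sides, which stand for chains of \textsf{Q}-form symbols.

A \emph{play} is the ordered tree obtained from a start symbol by applying a rule at every node that is not labelled by a leaf. The \emph{ancestor history} of a node is the sequence of labels and left/right positions on the path from the root to it. A \emph{strategy} maps each ancestor history ending in an \textsf{M}-form symbol to a distribution on the actions of that symbol. It is \emph{deterministic} if it always selects a single action. All random choices are independent. Thus a strategy induces a strategy for the subplay at each history, the strategies for the two subplays below a \textsf{Q}-form node can be chosen separately, and these two subplays are independent.

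Let $\Psi$ be the set of strategies, and let $Pr_T^\sigma$ be the distribution of the play from $T$ under $\sigma$. The \emph{outcome} $\out\subseteq K$ is the set of targets in the play, and $\Reach(q)$ is the event $q\in\out$. A \emph{boolean reachability objective} is a family $\cF\subseteq 2^K$, which we identify with the event $\out\in\cF$. As an input, it is given by a boolean circuit with $k$ inputs. It is met \emph{almost-surely} from $T$ if $Pr_T^\sigma[\cF]=1$ for some $\sigma$, and \emph{limit-surely} if $Pr_T^*[\cF]:=\sup_\sigma Pr_T^\sigma[\cF]=1$.

\begin{proposition}\label{prop:det}
For all $T$, $\cF$ and $\sigma$, some deterministic strategy $\tau$ satisfies $Pr_T^\tau[\cF]\ge Pr_T^\sigma[\cF]$.
\end{proposition}

\begin{proof}
Draw the action of $\sigma$ at each of the countably many histories in advance, independently. This gives a random deterministic strategy $\tau$. A history belongs to at most one node of a play, so $Pr_T^\sigma[\cF]$ is the expectation of $Pr_T^\tau[\cF]$.
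\end{proof}

\begin{definition}
An \textbf{end-component} is a set $C\subseteq V$ such that the induced subgraph $G[C]$ is strongly connected and has an edge, and all children of \textsf{L}-form members of $C$ are in $C$. A \textbf{worker} of $C$ is a child of a \textsf{Q}-form member of $C$ whose other child is in $C$.
\end{definition}

The maximal end-components contained in a given set of symbols can be computed in polynomial time \cite{CY98}. From a node labelled in $C$, the controller can \emph{steer} a path, whose nodes we call \emph{queens}, to any given symbol of $C$: at \textsf{M}-form and \textsf{Q}-form nodes the path follows a shortest route in $G[C]$. It stays in $C$ and arrives with probability $1$. All nodes branching off it are labelled by workers of $C$. Whether a node is a queen can be read from its ancestor history.

Our reductions start from two standard succinct problems. An instance is a number $n\ge1$ and a circuit $\varphi$ with $3(n+1)$ inputs. Put $N:=2^n$, and identify the \emph{addresses} $0,\ldots,N-1$ with $n$-bit words. A string $x=x_0\cdots x_{N-1}$ of bits is \emph{rejected} if
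\[
\varphi(a_1,x_{a_1},a_2,x_{a_2},a_3,x_{a_3})=1\quad\text{for some addresses }a_1,a_2,a_3 .
\]
In the \emph{game of $\varphi$}, the bits $x_0,x_1,\ldots$ are chosen in this order, with full information. Player $\exists$ chooses those at even addresses and player $\forall$ those at odd addresses. Player $\exists$ wins if $x$ is not rejected.

\begin{proposition}\label{prop:source}
Deciding whether $\exists$ has a winning strategy is EXPSPACE-hard. Deciding whether some string is not rejected is NEXPTIME-hard.
\end{proposition}

\begin{proof}
EXPSPACE equals alternating exponential time \cite{CKS81}. We may assume that the machine alternates strictly between existential and universal binary choices. The Cook--Levin construction gives a 3-CNF of exponential size over the choice bits and tableau variables. Once the choice bits are fixed, it is satisfiable exactly when the resulting run accepts. Its clauses can be recognized in polynomial time from the indices and signs of their variables. Place the choice bits at the first addresses and the tableau variables at later even addresses, and let $\varphi$ test whether three address--value pairs falsify a clause. The same construction for a nondeterministic machine gives the second statement.
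\end{proof}

\section{Lower bound for deciding $\stackrel{?}{\exists}\sigma\in\Psi:\ Pr_T^\sigma[\Xor]=0$}

In this section we prove our main lower bound. For distinct targets $R_1,R_1',\ldots,R_m,R_m'$, let
\[
\Xor:=\bigcap_{i=1}^m\Big(\big(\Reach(R_i)\cup \Reach(R_i')\big)\cap\big(\Reach^{\complement}(R_i)\cup \Reach^{\complement}(R_i')\big)\Big)
\]
be the event that exactly one target of each pair occurs.

\begin{theorem}\label{thm:lower}
Given an OBMDP, a start symbol $T$ and a list of pairs of targets, it is EXPSPACE-hard to decide each of the following:
(i) whether $Pr_T^\sigma[\Xor]=0$ for some $\sigma\in\Psi$;
(ii) whether $\inf_{\sigma\in\Psi}Pr_T^\sigma[\Xor]=0$.
This holds even if the play is finite with probability $1$ under every strategy.
\end{theorem}

\begin{proof}
We reduce from the game of $\varphi$. We first build an OBMDP and a family $\cB$ of \emph{bad} outcomes, and at the end we replace $\cB$ by $\Xor$.

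A \emph{register} $\rho$ of length $\ell$ consists of $2\ell$ targets $\langle\rho,i,b\rangle$, for $1\le i\le\ell$ and $b\in\{0,1\}$. In a given outcome, $\rho$ \emph{holds} the word $w$ if the targets of $\rho$ that occur are exactly $\langle\rho,1,w_1\rangle,\ldots,\langle\rho,\ell,w_\ell\rangle$. In particular, if the targets of two different words have been generated, then $\rho$ holds no word. We use registers $\probe$ and $\addr_j$ of length $n$, and $\val_j$ and $\tg_j$ of length $1$, for $j=1,2,3$. There is one more target, $\mathit{Done}$.

\begin{figure}[ht]
\begin{align*}
\text{Start:}\quad & T\to P_1\cdots P_n\;C_0
 && P_i\xrightarrow{1/2}\langle\probe,i,b\rangle\\[4pt]
\text{Spine:}\quad & C_0\xrightarrow{\mathrm{play}\ x}D_{0,x}
 && C_0\xrightarrow{\mathrm{quit}}\mathit{Done}\\
 & C_1\xrightarrow{1/2}D_{1,x}
 && D_{p,x}\to E\;W^1_x\;W^2_x\;W^3_x\;J_p\\
 & J_p\xrightarrow{1/2}C_{1-p}
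 && J_p\xrightarrow{1/2}\varnothing\\[4pt]
\text{Eraser:}\quad & E\xrightarrow{1/n}E_i
 && E_i\xrightarrow{\mathrm{bit}\ b}\langle\probe,i,1-b\rangle\\[4pt]
\text{Writers:}\quad & W^j_x\xrightarrow{1/2}\varnothing
 && W^j_x\xrightarrow{1/2}Y^j_1\cdots Y^j_n\;\langle\val_j,1,x\rangle\;H^j\\
 & Y^j_i\xrightarrow{\mathrm{bit}\ b}\langle\addr_j,i,b\rangle
 && H^j\xrightarrow{1/2}\langle\tg_j,1,b\rangle
\end{align*}
\caption{The rules of the reduction, for all $b,p,x\in\{0,1\}$, $1\le i\le n$ and $1\le j\le3$. The controlled symbols are $C_0$, $E_i$ and $Y^j_i$.}
\label{fig:reduction}
\end{figure}

The rules are given in Figure~\ref{fig:reduction}. The spine runs in rounds $t=0,1,\ldots$. In round $t$ a bit $x_t$ is chosen, by the controller if $t$ is even and at random if $t$ is odd. The round then creates one eraser and three writers, and with probability $1/2$ the spine stops. In place of playing an even round, the controller may quit. A writer is \emph{active} if it does not rewrite to $\varnothing$. Under every strategy, the play is finite with probability $1$.

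An outcome belongs to $\cB$ if at least one of the following is true.
\begin{enumerate}[label=(B\arabic*)]
\item For some $j$, $\addr_j$ holds a word and both targets of $\tg_j$ occur.
\item $\probe$ holds an address $c$, and some $\addr_j$ holds an address $a\ge c$.
\item $\probe$ holds an address and $\mathit{Done}$ occurs.
\item Each $\addr_j$ holds an address $a_j$, each $\val_j$ holds a bit $b_j$, and $\varphi(a_1,b_1,a_2,b_2,a_3,b_3)=1$.
\end{enumerate}
The OBMDP and a circuit for $\cB$ can be built in polynomial time.

Fix a deterministic strategy, and bits $x_0,\ldots,x_t$ that can be played under it. The ancestor histories of the nodes $E_i$ and $Y^j_i$ of a round $s\le t$ are determined by $x_0,\ldots,x_s$. So the actions at $E_1,\ldots,E_n$ spell an address $e_s$, and the actions at $Y^j_1,\ldots,Y^j_n$ spell an address $a^j_s$. These addresses depend only on $x_0,\ldots,x_s$. The eraser of round $s$ generates a target that disagrees with $e_s$ in a random position. If $t$ is the last round played, we therefore have:
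\begin{itemize}
\item[($*$)] Some random choices of $P_1,\ldots,P_n$ and of the erasers make $\probe$ hold $c$ if and only if $c\notin\{e_0,\ldots,e_t\}$.
\end{itemize}
Indeed, the $P_i$ must spell $c$, and the eraser of each round $s$ must pick a position where $c$ and $e_s$ differ. Independently of these choices, any set of writers can be the active ones, with any tags.

\begin{lemma}\label{lem:honest}
If $\exists$ has a winning strategy, then under some deterministic strategy no play has a bad outcome.
\end{lemma}

\begin{proof}
On the spine the controller follows the winning strategy, and it quits after rounds $0,\ldots,N-1$ have been played. This is possible since $N$ is even. In round $s$ it chooses $e_s=a^1_s=a^2_s=a^3_s=s$. The number $s$ can be read from the ancestor history.

Consider a play with last round $t$. If $\addr_j$ holds $a$, then $a\le t$, and the only active writer with index $j$ is that of round $a$. So only one target of $\tg_j$ occurs, and $\val_j$ holds $x_a$. This excludes (B1). It also excludes (B4), because $x_0\cdots x_t$ extends to a string that is not rejected. By ($*$), if $\probe$ holds $c$ then $c>t$. This excludes (B2). It also excludes (B3), because $\mathit{Done}$ occurs only when $t=N-1$.
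\end{proof}

\begin{lemma}\label{lem:sound}
Suppose that, under a deterministic strategy $\sigma$, no play with at most $N$ rounds has a bad outcome. Then the choices of $\sigma$ on the spine form a winning strategy for $\exists$.
\end{lemma}

\begin{proof}
If $\sigma$ quit after fewer than $N$ rounds, some address would differ from all the $e_s$. Then $\probe$ could hold it, giving (B3). So $\sigma$ defines a strategy for $\exists$. Let $x_0,\ldots,x_{N-1}$ be any bits consistent with it. We claim that $a^j_t=t$ for all $j$ and all $t<N$, and we prove this by induction on $t$. Let the spine stop after round $t$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $a^j_t=s<t$. By induction $a^j_s=s$. Let the only active writers be those with index $j$ in rounds $s$ and $t$, with different tags. Then (B1) is true.
\item Suppose $a^j_t>t$. There are at least $t+2$ addresses $c\le a^j_t$, so one of them is not among $e_0,\ldots,e_t$. By ($*$), $\probe$ can hold it. Let the only active writer be the one with index $j$ in round $t$. Then (B2) is true.
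\end{enumerate}
Both cases contradict the assumption, which proves the claim. Now suppose that $x$ is rejected because of the addresses $a_1,a_2,a_3$. Let the spine stop after round $N-1$, and for each $j$ let the only active writer with index $j$ be that of round $a_j$. By the claim, $\addr_j$ holds $a_j$ and $\val_j$ holds $x_{a_j}$. So (B4) is true, a contradiction.
\end{proof}

There are finitely many plays with at most $N$ rounds. Under a deterministic strategy, each of them either is impossible or has probability equal to the product of its rule probabilities. Let $\delta>0$ be the least such product. If $\exists$ has no winning strategy, then Lemma~\ref{lem:sound} gives $Pr_T^\sigma[\cB]\ge\delta$ for all deterministic $\sigma$. By Proposition~\ref{prop:det}, applied to the complement of $\cB$, this holds for all $\sigma$. If $\exists$ has a winning strategy, then Lemma~\ref{lem:honest} gives $Pr_T^\sigma[\cB]=0$ for some $\sigma$.

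It remains to replace $\cB$ by $\Xor$. Take a circuit for $\cB$ with one input gate $g_q$ for each target $q$, with NAND gates, and with output gate $o$. Pair each target $q$ with a new target $\bar q$, and add a new pair of targets $g^0,g^1$ for each gate $g$. A new start symbol generates $T$, the target $o^1$, and one new probabilistic symbol for each gate.
\begin{itemize}
\item The symbol for $g_q$ generates $g_q^1$ with probability $1/2$, and otherwise it generates $g_q^0$ and $\bar q$.
\item The symbol for a gate $g$ with inputs $f$ and $h$ picks bits $u,v$ uniformly at random, and generates $f^u$, $h^v$ and $g^{\mathrm{NAND}(u,v)}$.
\end{itemize}
Let $S$ be the outcome of the subplay at $T$. Exactly one of $q,\bar q$ occurs if and only if the symbol for $g_q$ has picked the truth value of $q\in S$. By induction along the circuit, $\Xor$ occurs if and only if all the new symbols have picked the true values of the gates on input $S$, and the output is $1$. The strategies of the two OBMDPs correspond to each other, and under each of them the probability of $\Xor$ is a fixed positive multiple of $Pr_T^\sigma[\cB]$. Both parts of the theorem now follow from Proposition~\ref{prop:source}.
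\end{proof}

The construction also gives an unconditional doubly exponential lower bound on memory.

\medskip
\noindent\textbf{Example 1}
Let $n\ge2$, and let $\varphi$ reject $x$ unless $x_{N/2+t-1}=x_t$ for all odd $t<N/2$. Player $\exists$ wins by copying. The OBMDP of Figure~\ref{fig:reduction} has $O(n)$ symbols and $k=8n+13$ targets. Suppose that a deterministic strategy with $Pr_T^\sigma[\cB]=0$ is computed by a finite automaton reading the ancestor history. By Lemma~\ref{lem:sound}, the state of the automaton at the start of round $N/2$ determines the $N/4$ random bits played so far. So the automaton has at least $2^{N/4}=2^{2^{\Omega(k)}}$ states.
\qed

\section{Algorithm for deciding $\stackrel{?}{\exists}\sigma\in\Psi:\ Pr_T^\sigma[\cF]=1$ and $Pr_T^*[\cF]\stackrel{?}{=}1$}

In this section we show that Theorem~\ref{thm:lower} is tight. We treat the almost-sure and limit-sure modes together. In the almost-sure mode, let $\Delta(T)$ be the set of distributions of $\out$ under the strategies from $T$. In the limit-sure mode, let $\Delta(T)$ be the closure of that set, which is compact. In either mode, we must compute
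\[
\Win(\cF):=\{T\in V\mid \supp\mu\subseteq\cF\text{ for some }\mu\in\Delta(T)\}.
\]

For families $\cF,\cX,\cY\subseteq2^K$, define
\[
\cX\vee\cY:=\{X\cup Y\mid X\in\cX,\ Y\in\cY\},\qquad
\cF/\cX:=\{S\subseteq K\mid S\cup X\in\cF\text{ for all }X\in\cX\}.
\]
Then $(\cF/\cX)/\cY=\cF/(\cX\vee\cY)$. For a set $U\subseteq K$ we write $\cF/U$ for $\cF/\{U\}$. A \emph{residual} of $\cF$ is a family $\cF/\cX$ with $\cX$ non-empty. It is \emph{proper} if it differs from $\cF$. Residuals need not be comparable with $\cF$ under inclusion, but they cannot form long chains.

\begin{lemma}\label{lem:chain}
If $\cF_t$ is a proper residual of $\cF_{t-1}$ for $t=1,\ldots,m$, then $m\le2^{k+1}$.
\end{lemma}

\begin{proof}
Write $\cF_t=\cF_{t-1}/\cX_t$, and put $\cY_0:=\{\emptyset\}$ and $\cY_t:=\cY_{t-1}\vee\cX_t$. Then $\cF_t=\cF_0/\cY_t$, so $\cY_t\ne\cY_{t-1}$. If $S\in\cY_{t-1}-\cY_t$, then $\cX_t$ contains no subset of $S$, and so $S\notin\cY_{t'}$ for all $t'\ge t$. Thus the membership of each of the $2^k$ sets $S$ changes at most twice.
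\end{proof}

For $B\subseteq K$, let $\Safe(B)$ be the largest set of symbols that contains no target outside $B$, contains all children of its \textsf{L}-form and \textsf{Q}-form members, and contains some child of each of its \textsf{M}-form members. It is computed by repeatedly removing offending symbols from $V$, and it grows with $B$. We say that $T$ \emph{$B$-yields} the target $q$ if $G[\Safe(B)]$ has a path, possibly of length $0$, from $T$ to $q$.

The \emph{$B$-safe strategy} chooses uniformly at random among the children in $\Safe(B)$. From $T\in\Safe(B)$ it generates only targets that $T$ $B$-yields, and it generates each of them with positive probability.

\begin{lemma}\label{lem:safe}
There is a constant $\gamma>0$, depending only on $\cA$, such that for all $B\subseteq K$, $T\in V$ and $\mu\in\Delta(T)$:
\begin{enumerate}[label=(\arabic*.)]
\item if $T\notin\Safe(B)$, then $\mu[\out\not\subseteq B]\ge\gamma$;
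\item if $T$ does not $B$-yield $q$, then $\mu[\out\not\subseteq B]\ge\gamma\cdot\mu[q\in\out]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities pass to limits, so we may assume that $\mu$ comes from a strategy. Let $\gamma:=\lambda^{|V|}$, where $\lambda$ is the least rule probability (or $1$ if there is none). By induction, from the $i$-th symbol removed in the computation of $\Safe(B)$, every strategy reaches a target outside $B$ with probability at least $\lambda^i$. This gives (1.). In (2.), every play containing $q$ contains a node labelled outside $\Safe(B)$. Condition on the play up to the first generation that has such a node, and apply (1.) to the leftmost one.
\end{proof}

Let $B\subseteq K$, let $C$ be a maximal end-component within $\Safe(B)$, and let $P$ be the set of targets that are $B$-yielded by some worker of $C$. We then say that every $T\in C$ \emph{pumps} $P$. All such pairs $(T,P)$ can be listed in polynomial space, by trying every $B$.

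\begin{lemma}\label{lem:pump}
$ $
\begin{enumerate}[label=(\arabic*.)]
\item If $T$ pumps $P$, then $Pr_T^\sigma[\out=P]=1$ for some $\sigma$. If also $Pr_T^*[\cF/P]=1$, then $Pr_T^*[\cF]=1$.
\item Let $C$ be an end-component whose workers all lie in $\Safe(B)$. Let $U$ be a set of targets, each $B$-yielded by some worker of $C$. Then every $T\in C$ pumps a set $P$ with $U\subseteq P\subseteq B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1.). Let $B$ and $C$ be as in the definition of pumping. Steer the queen through repeated tours of $C$ from $T$ to $T$, such that each tour has positive length and creates every worker of $C$. All workers play the $B$-safe strategy. They generate only targets in $P$. In each tour they generate each $q\in P$ with probability bounded away from $0$, independently of the other tours. Touring forever gives outcome $P$ with probability $1$. Finitely many tours give $P$ with probability as close to $1$ as we wish, and the queen can then switch to a near-optimal strategy for $\cF/P$.

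(2.). The set $C\cup\Safe(B)$ satisfies the conditions defining $\Safe(B)$, so $C\subseteq\Safe(B)$. Hence $C$ lies in a maximal end-component within $\Safe(B)$, whose workers include those of $C$.
\end{proof}

The algorithm is given in Figure~\ref{fig:alg}. For non-empty $\cF$ it uses the residual $\cS:=\cF/\cF$, which consists of the sets that can be added to any member of $\cF$ without leaving $\cF$. Note that $\emptyset\in\cS$ and that $\cS$ is closed under unions. In particular, $\emptyset\notin\cF$ implies $\cS\neq\cF$.

\begin{figure}[ht]
\small
\begin{enumerate}[label=\Roman*.]
\item If $\cF$ is empty, output the empty set. Otherwise let $\cS:=\cF/\cF$, and if $\cS\ne\cF$ compute $\Win(\cS)$.
\item Let $D$ be the set of symbols $T$ for which one of the following is true:
\begin{enumerate}[label=(D\arabic*)]
\item $T$ is a leaf whose outcome is in $\cF$.
\item $T\to T'\,T''$, and $T'\in\Win(\cX)$ and $T''\in\Win(\cY)$ for some proper residuals $\cX,\cY$ of $\cF$ with $\cX\vee\cY\subseteq\cF$.
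\item $T$ pumps some $P\in\cF$.
\item (Limit-sure mode only.) $T$ pumps some $P$ with $\cF/P\ne\cF$ and $T\in\Win(\cF/P)$.
\end{enumerate}
\item Initialize $Z:=V$. A \emph{queen move} leads from a symbol $T\in Z-D$ to a child of $T$ that is in $Z$. If $T$ is of \textsf{Q}-form, we also require the other child to be in $\Win(\cS)$ when $\cS\ne\cF$, and in $Z$ when $\cS=\cF$. Apply the following rules for as long as possible:
\begin{enumerate}[label=(\alph*)]
\item Remove $T\in Z-D$ if it has no queen move, or if it is of \textsf{L}-form and has a child outside $Z$.
\item If $\emptyset\notin\cF$, remove $T\in Z-D$ if no sequence of queen moves leads from $T$ to $D$.
\end{enumerate}
\item \textbf{Output} $Z$.
\end{enumerate}
\caption{Recursive algorithm for computing $\Win(\cF)$. Recursive calls use the same mode.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:upper}
In both modes, the algorithm in Figure~\ref{fig:alg} computes $\Win(\cF)$ from $\cA$ and the truth table of $\cF$, in space $4^k\cdot|\cA|^{O(1)}$. Consequently, given an OBMDP, a start symbol and a circuit for $\cF$, deciding whether $\cF$ can be met almost-surely is EXPSPACE-complete, and so is deciding whether it can be met limit-surely.
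\end{theorem}

\begin{proof}
All recursive calls are on proper residuals, so by Lemma~\ref{lem:chain} the recursion has depth $O(2^k)$. A call can try the candidates in step II one at a time. It then stores a constant number of families, each of $2^k$ bits, and polynomially many other bits. This gives the space bound. Hardness follows from Theorem~\ref{thm:lower}, with $\cF$ the complement of $\Xor$.

For correctness, assume that $\cF$ is non-empty and that the recursive calls are correct. We have $D\subseteq\Win(\cF)$. This is clear for (D1) and (D2), and for (D3) and (D4) it is Lemma~\ref{lem:pump}(1.). Call a set $Z\supseteq D$ \emph{stable} if neither rule of step III applies to it. Enlarging $Z$ only adds queen moves, so the algorithm outputs the largest stable set. It thus suffices to prove the next two lemmas.

\begin{lemma}\label{lem:stable-wins}
Every stable set is contained in $\Win(\cF)$.
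\end{lemma}

\begin{proof}
Let the root be labelled in the stable set, and declare it a queen. A queen labelled outside $D$ makes a queen move, and the child it moves to is a queen. At an \textsf{L}-form node the move is chosen by chance. At other nodes it is chosen by the controller, along a shortest route to $D$ if $\emptyset\notin\cF$. At a \textsf{Q}-form node, the other child is also a queen if $\cS=\cF$, and otherwise it plays a winning strategy for $\cS$. A queen labelled in $D$ makes no move, and plays a winning strategy for $\cF$.

In the almost-sure mode, all these winning strategies succeed with probability $1$. In the limit-sure mode, given $\epsilon>0$, allot positive error bounds with sum at most $\epsilon$ to the countably many histories. Then all of them succeed with probability at least $1-\epsilon$. Suppose that they all succeed. Queens labelled outside $D$ are not leaves, so the outcome is the union of the outcomes of these strategies.

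If $\cS=\cF$, the outcome is a union of members of $\cS$, and so it is in $\cF$. If $\cS\ne\cF$, the queens form a single path, and the subplays branching off it together have an outcome in $\cS$. If the path ends in $D$, the total outcome is in $\cS\vee\cF\subseteq\cF$. If the path is infinite and $\emptyset\in\cF$, the same is true. If $\emptyset\notin\cF$, the path is infinite with probability $0$.
\end{proof}

\begin{lemma}\label{lem:win-stable}
The set $Z:=\Win(\cF)$ is stable.
\end{lemma}

\begin{proof}
We begin with an observation about a \textsf{Q}-form symbol $T\notin D$, with rule $T\to T'\,T''$.
\begin{itemize}
\item[($\dagger$)] Let $\mu'\in\Delta(T')$ and $\mu''\in\Delta(T'')$ satisfy $\supp\mu'\vee\supp\mu''\subseteq\cF$. Then one of the two supports is contained in $\cF$ and the other in $\cS$. In particular, there is a queen move to the child that has the former support.
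\end{itemize}
To see this, put $\cX:=\cF/\supp\mu''$ and $\cY:=\cF/\cX$. These residuals contain $\supp\mu'$ and $\supp\mu''$, respectively, and $\cX\vee\cY\subseteq\cF$. Since (D2) fails, one of them equals $\cF$. The other is then contained in $\cF/\cF=\cS$.

Now let $T\in Z-D$. By (D1) it is not a leaf. If it is of \textsf{L}-form, all its children are in $Z$. If it is of \textsf{M}-form, some child is in $Z$. If it is of \textsf{Q}-form, then distributions as in ($\dagger$) exist: take those of the two subplays under a winning strategy or, in the limit-sure mode, a limit point of such pairs as the error tends to $0$. So rule (a) does not apply.

Suppose that rule (b) applies. Then $\emptyset\notin\cF$, and the graph of queen moves has a bottom strongly connected component $C$ that is disjoint from $D$. Since rule (a) does not apply, $C$ is an end-component. We will derive a contradiction.

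Making queen moves forever, while the nodes branching off play for $\cS$ as in Lemma~\ref{lem:stable-wins}, shows that $C\subseteq\Win(\cS)$. Every \textsf{Q}-form member of $C$ has a queen move, so both its children are in $\Win(\cS)$. Thus all workers of $C$ are in $\Win(\cS)$. Let $U_0$ be the union of all sets in $\supp\mu$, taken over all workers $W$ of $C$ and all $\mu\in\Delta(W)$ with $\supp\mu\subseteq\cS$. Then $U_0\in\cS$. By Lemma~\ref{lem:safe}, every worker is in $\Safe(U_0)$, and each $q\in U_0$ is $U_0$-yielded by some worker. By Lemma~\ref{lem:pump}(2.), every member of $C$ pumps $U_0$.

\medskip
\noindent\emph{The almost-sure mode.}
Since (D3) fails on $C$, we have $U_0\notin\cF$. Since $U_0\in\cS$, no subset of $U_0$ is in $\cF$. Take a deterministic winning strategy from some $T\in C$. Consider a node labelled in $C$ at which the induced strategy wins for $\cF$. It has a child with the same two properties, by ($\dagger$) and because queen moves do not leave $C$. At a \textsf{Q}-form node, ($\dagger$) lets us choose this child so that its sibling has a distribution supported in $\cS$. Following these children from the root gives an infinite path. With probability $1$, all subplays branching off it have outcomes contained in $U_0$. So $\out\subseteq U_0$ with probability $1$, a contradiction.

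\medskip
\noindent\emph{The limit-sure mode.}
Since $U_0\in\cS$, we have $\cF\subseteq\cF/U_0$, and so $C\subseteq\Win(\cF/U_0)$. As (D4) fails on $C$, it follows that $\cF/U_0=\cF$. Let $I$ be the union of all sets $U$ with $\cF/U=\cF$. Then $\cF/I=\cF$, so whether $S\in\cF$ depends only on $S-I$. Also $U_0\subseteq I$, so all workers of $C$ are in $\Safe(I)$.

The \emph{error} of a strategy, or of a node under a strategy, is the probability that its outcome is not in $\cF$. There is an $\eta\in(0,1]$ with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item Every strategy from a symbol outside $Z$ has error at least $\eta$.
\item If a strategy from a \textsf{Q}-form symbol in $C$ has error less than $\eta$, then the root has a child labelled in $C$ whose sibling has $Pr[\out\not\subseteq I]\le1/2$.
\end{enumerate}
Property (i) holds for small $\eta$ by the definition of $Z$. If (ii) failed for arbitrarily small $\eta$, we could take counterexamples with a common root symbol, with errors tending to $0$, and with converging distributions at the two children. By ($\dagger$), one child is labelled in $C$, and the limit distribution of its sibling is supported in $\cS$. That sibling is a worker, so this distribution is supported on subsets of $U_0\subseteq I$. Then (ii) would hold for all late members of the sequence.

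Fix $T\in C$ and $\epsilon>0$, and take a deterministic strategy from $T$ with error less than $\epsilon$. Follow a path from the root, using at \textsf{Q}-form nodes the child given by (ii), and stop at the first node with error at least $\eta$, if there is one. All nodes of the path are labelled in $C$. For the child of an \textsf{M}-form node this follows from (i), since it has the same error as its parent. The path is determined by the random choices at its own \textsf{L}-form nodes. So, given the path, the subplays branching off it and the subplay at its last node are independent, and have their original distributions.

By averaging, there is a path $\pi$ given which the error is less than $\epsilon$. Let $X_1,X_2,\ldots$ be the outcomes of the workers branching off $\pi$. Let $X_*$ be the outcome at the last node of $\pi$, or $\emptyset$ if $\pi$ is infinite. Put $X:=X_*\cup\bigcup_iX_i$ and $p_i:=Pr[X_i\not\subseteq I]$. Then $p_i\le1/2$ and $Pr[X_*\notin\cF]\ge\eta$. Using $1-p\ge4^{-p}$ for $0\le p\le1/2$, we get
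\begin{equation}\label{eq:rate}
\epsilon>Pr[X\notin\cF]\ge\eta\prod_i(1-p_i)\ge\eta\cdot4^{-\sum_ip_i}.
\end{equation}
For $q\in K$, let $r_q:=\sum_iPr[q\in X_i]$. Let $\epsilon$ tend to $0$ along a sequence for which every $r_q$ converges in $[0,\infty]$, and let $U$ be the set of $q$ with $r_q\to\infty$. We have $\sum_{q\notin I}r_q\ge\sum_ip_i$, which tends to infinity by (\ref{eq:rate}). So $U\not\subseteq I$.

Put $B:=U\cup I$. Each $q\in U$ is $B$-yielded by some worker of $C$. Otherwise Lemma~\ref{lem:safe}(2.) would give
\[
\gamma\, r_q\le\sum_iPr[X_i\not\subseteq B]\le\sum_{q'\notin B}r_{q'},
\]
and the right-hand side has a finite limit. By Lemma~\ref{lem:pump}(2.), $T$ pumps a set $P$ with $U\subseteq P\subseteq U\cup I$. Since $P\not\subseteq I$, we have $\cF/P\ne\cF$.

By independence, $Pr[U\not\subseteq X]\le\sum_{q\in U}e^{-r_q}$, which tends to $0$. When $U\subseteq X$, the sets $X$ and $X\cup P$ agree outside $I$. Together with (\ref{eq:rate}), this gives $Pr[X\in\cF/P]\to1$.

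Although $X$ was defined by conditioning on $\pi$, the controller can reproduce the distribution of $X-I$ from $T$. For $i=1,2,\ldots$ in turn, it steers the queen within $C$ to the \textsf{Q}-form symbol that created the $i$-th worker of $\pi$, and lets the corresponding child play as that worker did. All other workers play the $I$-safe strategy. If $\pi$ is finite, the controller finally steers the queen to the last label of $\pi$, and plays as it did there. If $\pi$ is infinite, it keeps the queen in $C$ forever. Membership in $\cF/P$ does not depend on targets in $I$, so $T\in\Win(\cF/P)$. Thus $T$ satisfies (D4), a contradiction.
\end{proof}

By Lemmas~\ref{lem:stable-wins} and~\ref{lem:win-stable}, the largest stable set is $\Win(\cF)$, and the theorem follows.
\end{proof}

For the objective of \cite{EM20}, the chains of residuals are short, and the same algorithm matches the known lower bound for finite-state MDPs.

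\begin{corollary}
The almost-sure and limit-sure problems for $\bigcap_{q\in K}\Reach(q)$ are PSPACE-complete.
\end{corollary}

\begin{proof}
Write $\cF_{K'}$ for the family of supersets of $K'$. Then $\cF_{K'}/\cX=\cF_{K'-\bigcap\cX}$. So, starting from $\cF_K$, every family in the algorithm is described by $k$ bits, and the recursion has depth $O(k)$. For hardness, deciding whether several sets of states of a finite-state MDP can all be reached almost-surely is PSPACE-hard \cite{RRS17}. There the almost-sure and limit-sure problems coincide, as they are reachability problems in a finite product MDP. Such an MDP becomes an OBMDP if each state also generates one target for each of the sets containing it.
\end{proof}

\section{A further case: $\stackrel{?}{\exists}\sigma\in\Psi:\ Pr_T^\sigma[\bigcap_{q\in K}\Reach(q)]=0$}

In this section we show that, under ETH, a doubly exponential dependence on $k$ is needed even for the event studied in \cite{EM20}, if the controller wants to avoid it. We use ETH in the form that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$ \cite{IPZ01}.

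\begin{theorem}\label{thm:avoid}
Consider the problem of deciding, given an OBMDP $\cA$ with $k$ targets and a start symbol $T$, whether $Pr_T^\sigma[\bigcap_{q\in K}\Reach(q)]=0$ for some $\sigma\in\Psi$.
\begin{enumerate}[label=(\arabic*.)]
\item It is in NEXPTIME, and can be solved in time $2^{O(2^k/\sqrt k)}\cdot|\cA|^{O(1)}$.
\item It is NEXPTIME-hard.
\item Unless ETH fails, it cannot be solved in time $2^{o(2^k/\sqrt k)}\cdot|\cA|^{O(1)}$.
\end{enumerate}
Both lower bounds hold even if the dependency graph is acyclic.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:det}, we need only consider deterministic strategies.

\medskip
\noindent(1.). A \emph{certificate} is a set of pairs $(R,\cX)$, where $R\in V$ and $\cX\subseteq2^K$ is non-empty and closed under subsets. Each pair $(R,\cX)$ in it must be justified as follows.
\begin{itemize}
\item If $R$ is a leaf, its outcome is in $\cX$.
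\item If $R$ is of \textsf{L}-form (respectively, \textsf{M}-form), then for every (respectively, some) child $R'$ the certificate has a pair $(R',\cX')$ with $\cX'\subseteq\cX$.
\item If $R\to R'\,R''$, the certificate has pairs $(R',\cX')$ and $(R'',\cX'')$ with $\cX'\vee\cX''\subseteq\cX$.
\end{itemize}
Following the justifications from $(R,\cX)$ defines a deterministic strategy. By induction on $t$, the set of targets in its first $t$ generations is always in $\cX$, and hence so is the outcome. Conversely, for a deterministic strategy $\sigma$, consider the family $\{S\mid Pr_R^\sigma[S\subseteq\out]>0\}$. Call $(R,\cX)$ \emph{minimal} if $\cX$ is minimal under inclusion among these families for $R$. The minimal pairs form a certificate: take the families of the strategies induced at the children, and replace them by minimal ones contained in them. So the answer is ``yes'' if and only if some certificate has a pair $(T,\cX)$ with $K\notin\cX$.

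The largest certificate is found by starting from all pairs and repeatedly removing unjustified ones. By Hansel's theorem \cite{Han66}, at most $3^{\binom{k}{\lfloor k/2\rfloor}}=2^{O(2^k/\sqrt k)}$ families are closed under subsets. This gives the time bound.

For membership in NEXPTIME, fix a justification by minimal pairs for each minimal pair, and keep only the pairs reachable from $(T,\cX)$. Along a path of justifications the families can only shrink; at \textsf{Q}-form symbols this is because every family contains $\emptyset$. By minimality, two pairs on a path that have the same symbol are equal. Hence simple paths have at most $|V|$ pairs, and $|V|^{O(|V|)}$ pairs are kept. Such a certificate can be guessed and checked in exponential time.

\medskip
\noindent(2.). We reduce from the second problem in Proposition~\ref{prop:source}. Let $\psi(a_1,b_1,a_2,b_2,a_3,b_3)$ be a circuit of NAND gates that outputs $1$ exactly when $\varphi$ does, or when $a_i=a_j$ and $b_i\neq b_j$ for some $i,j$. Each wire $w$ of $\psi$ has one source, which is an input or a gate, and one sink, which is a gate or the output. The targets are $w^0$ and $w^1$ for all wires $w$.

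The start symbol generates three provers, one symbol for each gate, and the target $o^0$, where $o$ is the output wire. Prover $j$ is a path along which the bits of $a_j$ are chosen at random, after which the controller chooses $b_j$. Whenever an input receives the value $v$, the prover generates $w^v$ for all wires $w$ leaving that input. The symbol for a gate guesses a value for each incoming wire at random. It generates $w^{1-v}$ for each incoming wire $w$ with guess $v$, and $w^u$ for each outgoing wire $w$, where $u$ is the NAND of the guesses.

Both targets of a wire occur if and only if the guess at its sink equals the value at its source, where the guess at the output is $1$. A deterministic strategy is a triple of functions $f_1,f_2,f_3$ from addresses to bits. It gives probability $0$ to reaching all targets if and only if $\psi(a_1,f_1(a_1),a_2,f_2(a_2),a_3,f_3(a_3))=0$ for all $a_1,a_2,a_3$. This says that $f_1=f_2=f_3$, and that the string they define is not rejected.

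\medskip
\noindent(3.). Take a 3-CNF with $\nu$ variables, and the least even $k$ with $\binom{k}{k/2}\ge2\nu$. Then $2^k/\sqrt k=O(\nu)$. Assign to the $2\nu$ literals $\ell$ distinct sets $S_\ell\subseteq K$ of size $k/2$, such that $S_{\neg\ell}=K-S_\ell$. Then $S_\ell\cup S_{\ell'}=K$ if and only if $\ell'=\neg\ell$.

The start symbol has two children. The first picks a random variable, and the controller chooses one of its two literals. The second picks a random clause, and the controller chooses one of its literals. Each child generates the set $S_\ell$ of the chosen literal $\ell$. A deterministic strategy for the first child is a truth assignment. The outcome $K$ has probability $0$ if and only if the second child always chooses a literal that is true under this assignment. So the answer is ``yes'' if and only if the formula is satisfiable. The OBMDP has size polynomial in $\nu$, so the stated running time would solve 3-SAT in time $2^{o(\nu)}$.
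\end{proof}

Theorem~\ref{thm:upper} covers any conjunction of queries $Pr_T^\sigma[\cF_i]=1$ and $Pr_T^\sigma[\cF_j]=0$, since such a conjunction is a single almost-sure query. We have not given an upper bound for conjunctions that also contain strict inequalities.

\end{document}
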